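# Is Doubling the Width Enough? A Critical Growth Ratio for Galerkin Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Galerkin neural network method fits a new network to the current error at each iteration, and is usually run with the width doubled each time. We ask how fast the widths must grow for the method to converge as quickly as the best single network of the same total width. For geometric growth with ratio $r$, we find the exact order up to which this is guaranteed for an arbitrary dictionary. With exact training, that order is infinite for $r>2$ but only $1/2$ for $r=2$. For ReLU$^k$ networks on a convex domain in any dimension, doubling nevertheless reproduces every algebraic rate up to a logarithmic factor. This can fail for every smaller ratio once training is slightly inexact. The main tool is a pruning inequality that requires no assumption on the network parameters.

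## 1. Introduction

Several methods for differential equations obtain high accuracy by training a sequence of neural networks, each correcting its predecessors [1, 2, 14]. In the Galerkin neural network method of Ainsworth and Dong [1], the $i$-th network maximizes the normalized weak residual, and is then frozen and appended to a Galerkin basis. They show that the error contracts, and that the residual estimates it reliably, provided each width exceeds a threshold depending on the unknown error. In practice they use widths $n_i=n_1r^{i-1}$, and all but one of their examples are run with $r=2$.

Does such a schedule converge as fast as the best network of the same total width? This question appears not to have been considered, and $r=2$ is precisely the borderline case. The first $i-1$ networks contain about $n_i/(r-1)$ neurons, none of which can be adjusted individually. If $r>2$, the new network can cancel them all and keep a fixed fraction of its width to spare. If $r=2$, it has only $n_1$ neurons to spare, however large $i$ may be.

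The closest theory concerns greedy algorithms that add one neuron at a time. These achieve optimal worst-case rates on variation spaces [3, 13]. Comparisons with the best approximation of an individual function generally require near orthogonality of the dictionary [5, 7], which neurons lack. Multigrade approximation theory [15] constructs convergent sequences of corrections, but does not compare them with the best network. Matoušek [10] and Siegel [12] remove a fraction of the neurons of a network at a cost proportional to the $\ell^1$ norm of its outer weights, which is uncontrolled here. The stability estimates of Liu, Mao and Xu [8] relate the outer weights to the norm of the network, but depend on the minimal separation of the neurons and on an interior cutoff.

The current work gives a three-part answer. Suppose that networks of width $n$ can approximate the solution with error $O(n^{-s})$, and let $N$ be the total width used by the method.

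1. For any activation, the error is $O(N^{-s})$ when $s$ is below an explicit critical order, which is sharp over all dictionaries (Theorem 2.2 and Proposition 2.3).
2. For ReLU$^k$ networks on convex domains, doubling gives $O(N^{-s})$ up to logarithms for **every** $s$, together with an a posteriori bound (Theorem 2.11).
3. For every $r<2$, arbitrarily small inexactness in training can limit such networks to a finite order, even if the solution is itself a finite network (Proposition 2.12).

The second statement rests on Theorem 2.10: any ReLU$^k$ network of width $M$ can be approximated by one of width $M-h$ with *relative* error $\sqrt{h/M}$, up to logarithms.

Section 2.1 treats arbitrary activations and Section 2.2 proves the pruning inequality. Sections 2.3 and 2.4 deal with $r=2$ and $r<2$. Section 3 applies the results to second and fourth order problems.

## 2. Basic Framework & Rates of Convergence

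Let $X$ be a real Hilbert space with inner product $a(\cdot,\cdot)$ and norm $|||\cdot|||$, and let $u\in X$ solve $a(u,v)=L(v)$ for all $v\in X$. Given a dictionary $\mathcal D\subset X$, let $V_n$ be the closure of the set of linear combinations of at most $n$ of its elements, with $V_0=\{0\}$. Put
$$E_n(f):=\inf_{v\in V_n}|||f-v|||.$$
Networks correspond to $\mathcal D=\{\sigma(x\cdot W+b)\}$. As in the computations of [1], the parameters are unrestricted. Each $V_n$ is closed under scalar multiplication, and $V_n+V_{n'}\subset V_{n+n'}$.

Fix $n_1\in\mathbb N$ and $r>1$, and set $n_i=\lceil n_1r^{i-1}\rceil$ and $N_i=n_1+\dots+n_i\asymp r^i$. Starting from $u_0=0$, the method selects $\varphi_i\in V_{n_i}$ and computes the Galerkin approximation $u_i$ from $\operatorname{span}\{\varphi_1,\dots,\varphi_i\}$. Write
$$e_i=u-u_i,\qquad \varepsilon_i=|||e_i|||,\qquad \eta_i=|a(e_{i-1},\varphi_i)|/|||\varphi_i|||,$$
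with $\eta_i=0$ if $\varphi_i=0$. In [1], $\varphi_i$ maximizes the computable estimator $\eta_i$. Since
$$\operatorname{dist}(e_{i-1},\mathbb R\varphi_i)^2=\varepsilon_{i-1}^2-\eta_i^2,\tag{2.1}$$
this is the case $\kappa=1$ of the condition
$$\operatorname{dist}(e_{i-1},\mathbb R\varphi_i)\le\kappa E_{n_i}(e_{i-1}).\tag{2.2}$$
A sequence satisfying (2.2) for a fixed $\kappa\ge1$ is called a *$\kappa$-run*. Such runs always exist when $\kappa>1$. The best approximation property of $u_i$ gives $\varepsilon_i\le\min\{\varepsilon_{i-1},\kappa E_{n_i}(e_{i-1})\}$.

### 2.1. Arbitrary Activation Functions

A network too narrow to cancel $u_{i-1}$ may still be able to cancel an earlier iterate.

**Proposition 2.1.** *If $0\le p<i$, $N_p\le n_i$ and $\varepsilon_p>0$, then*
$$E_{n_i}(e_{i-1})\le\varepsilon_{i-1}\sqrt{1-\varepsilon_{i-1}^2/\varepsilon_p^2}+E_{n_i-N_p}(u).$$

*Proof.* Galerkin orthogonality gives $a(e_{i-1},e_p)=\varepsilon_{i-1}^2$. With $\lambda=\varepsilon_{i-1}^2/\varepsilon_p^2\le1$, the first term on the right therefore equals $|||e_{i-1}-\lambda e_p|||$. Since $u_p\in V_{N_p}$, we also have $E_{n_i}(\lambda e_p)\le E_{n_i-N_p}(u)$. ∎

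Let $q\ge0$ be the least integer with $r^q(r-1)>1$. If $r>2$, then $q=0$ and we set $s^*=\infty$. Otherwise, let $s^*=s^*(r,\kappa)$ be the positive root of
$$\kappa^{-2}r^{-2s}+r^{-2qs}=1.\tag{2.3}$$

**Theorem 2.2.** *If $E_n(u)=O(n^{-s})$ and $0<s<s^*$, then every $\kappa$-run satisfies $\varepsilon_i=O(N_i^{-s})$.*

*Proof.* We have $N_{i-1-q}\le n_1r^{i-1-q}/(r-1)+i$, so $n_i-N_{i-1-q}\ge cr^i$ for all $i$ beyond some $i_0>q$. If $q=0$, the claim follows from Proposition 2.1 with $p=i-1$.

Let $q\ge1$. Choose $\delta\in(0,1/\kappa)$ so that $\alpha=(\kappa^{-1}-\delta)^2$ satisfies $\alpha r^{-2s}+r^{-2qs}>1$. Choose $A$ so that $\varepsilon_i\le Ar^{-si}$ for $i\le i_0$, and $E_{n_i-N_{i-1-q}}(u)\le\delta Ar^{-si}$ for $i>i_0$. We claim that $\varepsilon_j\le Ar^{-s(j-q)}$ for every $j$.

Suppose $\varepsilon_j>Ar^{-sj}$, and let $p<j$ be the last index with $\varepsilon_p\le Ar^{-sp}$. If $T:=j-p-q\le0$, the claim follows by monotonicity. Otherwise put $x_i=\varepsilon_i^2/\varepsilon_{i-1}^2\le1$. For $p<i\le j$, apply Proposition 2.1 with earlier index $i-1-q$. Its last term is at most $\delta\varepsilon_i$, and hence
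$$\alpha x_i+x_{i-1}\cdots x_{i-q}\le1.$$
Average this over $p+q<i\le j$ and use the arithmetic-geometric mean inequality. For each $0\le l\le q$, the product of the $x_{i-l}$ over this range is at least $\varepsilon_j^2/\varepsilon_p^2=:Y^T$. Thus $\alpha Y+Y^q\le1$, so $Y\le r^{-2s}$ and $\varepsilon_j\le r^{-sT}\varepsilon_p\le Ar^{-s(j-q)}$. ∎

Can $s^*$ be improved? The next example, in the spirit of the slowly converging sparse targets of DeVore and Temlyakov [6], shows that it cannot.

**Proposition 2.3.** *Let $1<r\le2$, $\kappa\ge1$ and $s>s^*$. There exist a Hilbert space, a dictionary, a finite combination $u$ of its elements, and a $\kappa$-run with $\varepsilon_i=r^{-si}$ for all $i$.*

*Proof.* Put $x=r^{-2s}$. By (2.3), there is $\delta>0$ with $(1+2\delta^2)x<\kappa^2(1-x^q)$. Let $\{\phi_l\}_{l\ge1}$ be the standard basis of $\ell^2$, and set
$$u=\phi_0:=\sum_{l\ge1}\sqrt{(1-x)x^{l-1}}\;\phi_l.$$
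Fix an integer $n_0\ge1+n_1/(r-1)$. Let $X=\ell^2\oplus\bigoplus_{l\ge0}Z_l$, where $Z_l\subset\mathbb R^{n_l}$ consists of the vectors with zero sum. The dictionary is the union of the blocks
$$\{\phi_l+\delta^{-1}(n_l\mathbf e_b-\mathbf 1):1\le b\le n_l\},\qquad l\ge0,$$
where the second summand lies in $Z_l$. Averaging a block shows that $\phi_l\in V_{n_l}$. The choice $\varphi_i=\phi_i$ gives $\varepsilon_i^2=\operatorname{dist}(e_{i-1},\mathbb R\varphi_i)^2=x^i$, so it remains to verify (2.2).

Let $w=w'+w''$ be a combination of at most $n_i$ elements, with $w'\in\ell^2$ and $w''\perp\ell^2$. Let $F$ be the set of blocks used in full. If $F$ contains some $l\ge i$, then no other block is used and $|||e_{i-1}-w|||^2\ge x^i$.

Suppose instead that $F\subset\{0,\dots,i-1\}$, and let $\gamma_l$ be the sum of the coefficients in block $l$. For $l\notin F$, one coordinate of $w''$ in $Z_l$ equals $-\gamma_l/\delta$. Hence $|||\sum_{l\notin F}\gamma_l\phi_l|||\le\sqrt2\,\delta\,|||w''|||$, and
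$$d_F^2:=\operatorname{dist}\big(e_{i-1},\operatorname{span}\{\phi_l\}_{l\in F}\big)^2\le(1+2\delta^2)\,|||e_{i-1}-w|||^2.$$
If $0\notin F$, then $d_F^2=x^{i-1}$. If $F$ consists of $0$ and $f$ other indices, then $r^{q-1}(r-1)\le1$ gives
$$1+n_1r^{f+q-1}\le n_0+N_f\le n_i<1+n_1r^{i-1},$$
so $f\le i-1-q$. Deleting these $f$ coordinates from $u$ leaves a vector $u'$ with $|||u'|||^2\ge x^f$ and $a(e_{i-1},u')=x^{i-1}$. Therefore $d_F^2\ge x^{i-1}(1-x^q)$. In every case $\kappa^2|||e_{i-1}-w|||^2\ge x^i$. ∎

In summary, $s^*$ is the exact order up to which rates are inherited for every dictionary. For $\kappa=1$ we have $s^*\ge1/2$, with equality precisely when $r^{q-1}(r-1)=1$, as at $r=2$ and at the golden ratio. To go beyond order $1/2$, doubling must use the structure of the neurons.

### 2.2. Pruning of Rectified Networks

For the rest of the paper we make the following assumption.

> **(A)** $\Omega\subset\mathbb R^d$ is bounded, open and convex, $k\ge m\ge0$ are integers, and $\sigma(t)=t^k\mathbf 1_{t>0}$. The space is $X=H^m(\Omega)$, and $|||\cdot|||$ is equivalent to the $H^m(\Omega)$ norm $\|\cdot\|$.

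Constants $c,C$ in this subsection depend only on $\Omega$, $k$, $m$ and the norm equivalence, and distances between functions refer to $\|\cdot\|$. We write $\mathbb P$ for the polynomials of degree at most $k$, and $|p|_*$ for the largest modulus of a coefficient of $p$.

The plan is to move groups of nearby neurons onto a common hyperplane, where they can be merged. The cost of a move is governed by the jump across the hyperplane. We detect these jumps with almost orthogonal test functions, so that the total cost is controlled by the norm of the network.

#### 2.2.1. Displacement of a Hyperplane

Let $\Theta$ be the set of hyperplanes meeting $\Omega$. It carries the metric
$$\rho(\theta,\theta')=\min|\Omega\cap(H\triangle H')|,$$
where $H,H'$ range over the half-spaces bounded by $\theta,\theta'$. Let $G_\theta$ be the space of functions in $H^m(\Omega)$ that agree with an element of $\mathbb P$ on each side of $\theta$.

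**Proposition 2.4.** *There is $D=D(d,k)$ such that $G_\theta\subset V_D$ for every $\theta\in\Theta$.*

*Proof.* Let $\theta=\{\ell=0\}$. Then $G_\theta$ is spanned by $\mathbb P$ and the functions $\lambda^{k-m}\ell^m\mathbf 1_{\ell>0}$ with $\lambda$ affine. The space $\mathbb P$ is spanned by $k$-th powers of affine functions positive on $\Omega$, and these are neurons. Each remaining function is a multiple of $\partial_t^{k-m}\sigma(\ell+t\lambda)|_{t=0}$. This derivative is continuous in $t$ near $0$ with values in $H^m(\Omega)$, so it is a limit of divided differences of $k-m+1$ neurons. Thus $D=(k+2)\dim\mathbb P$ suffices. ∎

We fix $K=4(D+1)$. The next result puts all hyperplanes on an equal footing, including those that barely meet $\Omega$.

**Proposition 2.5.** *Each $\theta\in\Theta$ admits coordinates $(y,z)\in\mathbb R^{d-1}\times\mathbb R$, obtained by dividing Cartesian coordinates by lengths $\lambda_1,\dots,\lambda_d$ with $\lambda_d=\min_i\lambda_i$, in which*
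$$\theta=\{z=0\},\qquad[-1,1]^d\subset\Omega,\qquad\Omega\cap\{z\ge-1\}\subset[-C_0,C_0]^d.$$
*The constant $C_0$ is independent of $\theta$.*

*Proof.* Let $b$ be the depth of $\Omega$ on the shallower side of $\theta$, and take this side to be $z>0$. The domain contains a ball of radius $\beta\operatorname{diam}\Omega$ for some $\beta>0$. Shrinking it towards a deepest point on the opposite side of $\theta$ from its center gives a ball $B\subset\Omega$ of radius $\beta b$ centered on $\theta$.

By John's theorem, $\Sigma=\overline\Omega\cap\theta$ contains an ellipsoid $\mathcal E$ whose $d$-fold dilate contains $\Sigma$. Its semi-axes satisfy $\alpha_i\ge\beta b/d$. Place the origin at the center of $\frac12(\mathcal E+B)\subset\Omega$, align the axes with $\mathcal E$, and put $\lambda_i=\alpha_i/(2d)$ for $i<d$ and $\lambda_d=\beta b/(4d^2)$. Then $[-1,1]^d\subset\Omega$, and $|y|\le C$ on $\Sigma$.

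A point $x\in\Omega$ with $z\ge-1$ lies within distance $b$ of $\theta$, so $|z|\le C$. The segment from the opposite pole of $B$ to $x$ meets $\Sigma$ after at least a fraction $\beta/(1+\beta)$ of its length. Hence $|y|\le C$ at $x$ as well. ∎

Put $J=\lambda_1\cdots\lambda_d$, and for affine $\delta$ write $\theta_\delta=\{z=\delta(y)\}$. We record two consequences.

**(i)** If $|\delta|_*\le\tau_0:=1/(2dC_0)$, the convex set $\Omega\cap\{z>\delta(y)\}$ contains $(0,1)$ and misses $\{z=-1\}$, so it lies in $[-C_0,C_0]^d$. The part of $\Omega$ between $\theta$ and $\theta_\delta$ thus lies in $\{|y|_\infty\le C_0,\ |z|\le C|\delta|_*\}$, and $\rho(\theta,\theta_\delta)\le CJ|\delta|_*$.

**(ii)** If $\rho(\theta,\theta')\le cJ$, then $\theta'=\theta_\delta$ with $|\delta|_*\le C\rho(\theta,\theta')/J$. Indeed, by compactness a small symmetric difference in $[-1,1]^d$ forces $\theta'$ to be a graph with small coefficients. That symmetric difference then has volume $\int_{[-1,1]^{d-1}}|\delta|\ge c|\delta|_*$.

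Let $Q=[-1,1]^d$ and $\Gamma=\{(\zeta',\zeta_d):|\zeta'|<|\zeta_d|\}$. Call a hyperplane *flat* if it meets $Q$ and has a normal in $\Gamma$. For $t>0$ define
$$\tau=c_1\min\{1,t/J\},\qquad S(\theta,t)=\{|y|_\infty\le1,\ |z|\le\tau\}\subset\Omega,$$
and let $T:x\mapsto(y,z/\tau)$, which maps this box onto $Q$. If $T\theta'$ is flat, then $\theta'=\theta_\delta$ with $|\delta|_*\le d\tau$. By (i), we may fix $c_1$ so small that
$$T\theta'\text{ is flat}\quad\Longrightarrow\quad\rho(\theta,\theta')<t/2.\tag{2.4}$$
For $g\in G_\theta$, let $[g]\in\mathbb P$ be its piece on $z>0$ minus its piece on $z<0$. Let $\partial_n$ be the derivative along the Euclidean unit normal of $\theta$, and set
$$\mu(g,t)=\|\partial_n^m[g]\|_{L^2(S(\theta,t))}.$$

**Proposition 2.6.** *If $g\in G_\theta$ and $\rho(\theta,\theta')\le Kt$, then $\operatorname{dist}(g,G_{\theta'})\le C\mu(g,t)$.*

*Proof.* Subtracting a polynomial, assume $g=p\mathbf 1_{z>0}$ with $p=\sum_{i=m}^kp_i(y)z^i$. Put $\bar\mu=\sum_i|p_i|_*\tau^{i-m}$. Equivalence of norms on $\mathbb P$ gives $\mu(g,t)^2\asymp\lambda_d^{-2m}J\tau\bar\mu^2$. Let $\|\cdot\|_\wedge$ be the $H^m$ norm in the coordinates $(y,z)$. Since $\lambda_d$ is the smallest length, $\|f\|^2\le C\lambda_d^{-2m}J\|f\|_\wedge^2$. It therefore suffices to find $g'\in G_{\theta'}$ with $\|g-g'\|_\wedge^2\le C\tau\bar\mu^2$.

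If $\tau$ exceeds a small fixed constant, take $g'=0$ and use that $g$ is supported in $[-C_0,C_0]^d$. Otherwise $\tau=c_1t/J$, and (ii) gives $\theta'=\theta_\delta$ with $|\delta|_*\le C\tau\le\tau_0$. Expand
$$p=\sum_{i=0}^kp_i'(y)(z-\delta(y))^i.$$
By the binomial theorem, $|p_i'|_*\le C\bar\mu\tau^{m-i}\le C\bar\mu\tau$ for $i<m$. Let $p'$ be the sum of the terms with $i\ge m$, and put $g'=p'\mathbf 1_{z>\delta(y)}\in G_{\theta'}$.

Below both hyperplanes $g-g'$ vanishes. Above both, its derivatives of order at most $m$ are $O(\bar\mu\tau)$, on a set of bounded volume. Between them they are $O(\bar\mu)$, on a set of volume $O(\tau)$ by (i). ∎

#### 2.2.2. Detection of a Jump

A *broken network* is a function $p_0+\sum_jp_j\mathbf 1_{H_j}$ on $\mathbb R^d$, with $p_j\in\mathbb P$ and half-spaces $H_j$. The hyperplanes $\partial H_j$ are its *cuts*. Its coefficients may be arbitrarily large compared with its norm, but its growth can still be controlled. We use the Remez inequality of Brudnyi and Ganzburg [4]: for a convex body $V\subset\mathbb R^d$, a subset $E\subset V$ of positive measure, and $p\in\mathbb P$,
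$$\sup_V|p|\le(4d|V|/|E|)^k\sup_E|p|.\tag{2.5}$$
Let $B_R$ be the open ball of radius $R$ about the origin.

**Proposition 2.7.** *Let $f$ be a broken network with at most $M$ cuts, $M\ge2$. There is a broken network $F$, whose cuts are cuts of $f$ meeting $B_1$, such that $F=f$ on $B_{1/2}$ and*
$$\|F\|_{L^1(B_R)}\le C(MR)^C\|f\|_{L^2(B_1)}\qquad\text{for all }R\ge1.$$

*Proof.* Assume $\|f\|_{L^2(B_1)}\le1$, and write $\preceq$ for inequality up to a factor $C(MR)^C$.

*Step 1: construction of $F$.* Put $b=1/(2M+2)$. There is $\varrho\in[1/2,1-b]$ such that no cut has its distance from the origin in $(\varrho,\varrho+b)$. Each term whose cut is at distance at least $\varrho+b$ agrees with a polynomial on $B_{\varrho+b}$. Replacing these terms by those polynomials defines $F$.

Choose $x_0\in B_{1/4}$ at distance at least $c/M$ from every cut. After changing the polynomials, we may write
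$$F=p_0+\sum_jp_j\mathbf 1_{\ell_j>0},\qquad\ell_j(x)=\xi_j\cdot(x-x_0)-1,\qquad\tfrac12\le|\xi_j|\le CM.$$
Since $F=p_0$ on a ball of radius $c/M$ about $x_0$, we have $|p_0|\preceq1$ on $B_R$. The proposition follows by integration once we show, for $x\in B_R$ off the cuts, that
$$\Big|\sum_{\ell_j(x)>0}p_j(x)\Big|\preceq\sum_j|\ell_j(x)|^{-1/2}.\tag{2.6}$$

*Step 2: grouping of cuts.* Fix $x$, let $\epsilon=c/(M^3R)$ with $c$ small, and join $j$ to $l$ if
$$|\xi_j-\xi_l|\le\epsilon\min\{|\ell_j(x)|,|\ell_l(x)|\}.$$
We have $|\ell_j(x)-\ell_l(x)|\le2R|\xi_j-\xi_l|$. On a connected component $A$, the numbers $\ell_j(x)$ therefore have one sign and agree within a factor of two. Fix $j_0\in A$ and put $\delta=|\ell_{j_0}(x)|\le CMR$. Then, for $j\in A$ and $l\notin A$,
$$|\xi_j-\xi_{j_0}|\le2M\epsilon\delta,\qquad|\xi_j-\xi_l|\ge\epsilon\delta/4.\tag{2.7}$$
The second bound follows from non-adjacency if $|\ell_l(x)|\ge\delta/4$, and from $|\ell_j(x)-\ell_l(x)|\ge\delta/4$ otherwise. To obtain (2.6), it suffices to show that $p_A=\sum_{j\in A}p_j$ satisfies $|p_A(x)|\preceq\delta^{-1/2}$.

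*Step 3: restriction to rays.* For a function $g$, write $\tilde g(\lambda,\omega)=\lambda^kg(x_0+\omega/\lambda)$. Each $\tilde p_j$ is a polynomial of degree at most $k$. For fixed $\omega$, the function $\tilde F(\cdot,\omega)$ is a piecewise polynomial in $\lambda>0$, in which $\tilde p_j$ is switched off at the breakpoint $\xi_j\cdot\omega$.

Let $x_0+\omega^*$ be the point of the cut $j_0$ nearest the origin, so that $\xi_{j_0}\cdot\omega^*=1$. Let $U$ be the ball of radius $c/M^2$ about $\omega^*$, and let $I=[1-b/8,1+b/8]$. On $I\times U$ we have $x_0+\omega/\lambda\in B_{\varrho+b}$, whence $\|\tilde F\|_{L^2(I\times U)}\le C$. By (2.7), for $\omega\in U$ and $j\in A$,
$$|\xi_j\cdot\omega-1|\le b/16,\qquad|(\xi_j-\xi_{j_0})\cdot\omega|\le\delta.$$

Put $\nu=c'\epsilon\delta/M^4$ with $c'$ small. By (2.7), the slabs $\{|(\xi_j-\xi_l)\cdot\omega|\le\nu\}$ with $j\in A$, $l\notin A$ cover at most a quarter of $U$. By Chebyshev's inequality, $\|\tilde F(\cdot,\omega)\|_{L^2(I)}\preceq1$ outside another quarter.

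Take $\omega$ outside both exceptional sets. The intervals $[\xi_j\cdot\omega-\nu,\ \xi_j\cdot\omega+\nu]$, $j\in A$, lie in $I$ and contain no breakpoint with index outside $A$. Each component of their union begins and ends with an interval of length $\nu$ on which $\tilde F(\cdot,\omega)$ is a polynomial. The differences of these pairs of polynomials sum to $\tilde p_A(\cdot,\omega)$. All these intervals lie within $3\delta$ of $\lambda(\omega):=\xi_{j_0}\cdot\omega-\ell_{j_0}(x)$, so
$$|\tilde p_A(\lambda(\omega),\omega)|\preceq\nu^{-1/2}(\delta/\nu)^k\preceq\delta^{-1/2}.$$
This bounds a polynomial in $\omega$ of degree at most $k$ on half of $U$. By (2.5), the bound extends to $\omega=x-x_0$. There $\lambda(\omega)=1$, and the value is $p_A(x)$. ∎

We can now detect one jump in the presence of many others, as long as they cross it transversally.

**Proposition 2.8.** *Let $w=p\mathbf 1_{x_d>0}+f$, where $p\in\mathbb P$ and $f$ is a broken network with at most $M$ cuts, none of them flat, $M\ge2$. There is $\psi$ with $\|\psi\|_{L^2(\mathbb R^d)}=1$, $\operatorname{supp}\hat\psi\subset\Gamma$ and $\|\psi\|_{L^2(\mathbb R^d\setminus Q)}\le1/M$, such that*
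$$\|p\|_{L^2(Q)}\le C(\log M)^{2k+d}\Big(\Big|\int_Qw\psi\Big|+M^{-1}\|w\|_{L^2(Q)}\Big).$$

*Proof.* Let $\hat\phi_0$ be a real, even Gevrey function of order $3/2$, compactly supported in $\Gamma$ and nonzero at $(0,\dots,0,1)$, with $\|\phi_0\|_{L^2}=1$. Then $|\phi_0(x)|\le Ce^{-c|x|^{2/3}}$.

If $p\ne0$, then $p\mathbf 1_{x_d>0}$ is not orthogonal to all translates of $\phi_0$. Otherwise the same would hold for the tangential derivatives of $p$, one of which is a nonzero polynomial in $x_d$ alone. Away from the origin, the corresponding Fourier transform is a nonzero rational density on the $\zeta_d$-axis, whose product with $\hat\phi_0$ does not vanish.

Since $\mathbb P$ is finite-dimensional, there is therefore a fixed finite set of translates $\phi$ such that, for each $p$, one of them satisfies $|\int_{x_d>0}p\phi|\ge c\|p\|_{L^2(Q)}$. Apply this to $p(\cdot/\Lambda)$ with $\Lambda\ge1$, and set $\psi(x)=\Lambda^{d/2}\phi(\Lambda x)$. Then
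$$\Big|\int_{x_d>0}p\psi\Big|\ge c\Lambda^{-k-d/2}\|p\|_{L^2(Q)},\qquad|\psi(x)|\le C\Lambda^{d/2}e^{-\sqrt{\Lambda|x|}}.\tag{2.8}$$

Let $F$ be given by Proposition 2.7. Its cuts meet $Q$ and are not flat. Its Fourier transform is supported on the origin and the lines spanned by their normals, and so vanishes on $\Gamma$. Hence $\int F\psi=0$, and
$$\int_Qf\psi=\int_{Q\setminus B_{1/2}}f\psi-\int_{\mathbb R^d\setminus B_{1/2}}F\psi.$$
Sum over dyadic shells, using Proposition 2.7, (2.8) and $\|f\|_{L^2(Q)}\le\|w\|_{L^2(Q)}+\|p\|_{L^2(Q)}$. This gives
$$\Big|\int_Qw\psi-\int_{x_d>0}p\psi\Big|\le CM^C\Lambda^{d/2}e^{-\sqrt\Lambda/2}\big(\|w\|_{L^2(Q)}+\|p\|_{L^2(Q)}\big).$$
Take $\Lambda=C_1\log^2M$ with $C_1$ large. The prefactor is then at most $\min\{1/M,\frac c2\Lambda^{-k-d/2}\}$, and the tail bound on $\psi$ holds. The claim follows from (2.8). ∎

Now let $v=\sum_{j=1}^Mg_j$, where $g_j\in G_{\theta_j}$ and the $\theta_j\in\Theta$ are distinct. For each nonempty proper subset $A$ of the indices, choose $\theta_A\in\{\theta_j\}_{j\in A}$ and set
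$$v_A=\sum_{j\in A}g_j,\qquad t_A=\min_{j\in A,\ l\notin A}\rho(\theta_j,\theta_l),$$
$$\Delta_A=\operatorname{dist}(v_A,G_{\theta_A}),\qquad\Delta_A^*=\sup_{\rho(\theta,\theta_A)\le Kt_A}\operatorname{dist}(v_A,G_\theta).$$
The next estimate treats each group at the scale of its own gap $t_A$, as the weighted inequality of Montgomery and Vaughan [11] does for exponential sums.

**Proposition 2.9.** *For every family of pairwise disjoint sets $A$,*
$$\sum_A(\Delta_A^*)^2\le C(\log M)^{4k+2d}\Big(\|v\|^2+\sum_A\Delta_A^2\Big).$$

*Proof.* Let $g_A\in G_{\theta_A}$ be nearest to $v_A$. Proposition 2.6 gives $\Delta_A^*\le\Delta_A+C\mu(g_A,t_A)$.

Let $T$ be the map of $S_A=S(\theta_A,t_A)$ onto $Q$. By (2.4), no $T\theta_l$ with $l\notin A$ is flat. We may therefore apply Proposition 2.8 to $w=(\partial_n^m(v-v_A+g_A))\circ T^{-1}$. With $\psi_A=|\det T|^{1/2}\psi\circ T$, this yields
$$\mu(g_A,t_A)\le C(\log M)^{2k+d}\Big(\Big|\int_{S_A}\psi_A\,\partial_n^mv\Big|+\Delta_A+M^{-1}\|v\|\Big).\tag{2.9}$$

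Let $A\ne A'$. Suppose that $S_A$ and $S_{A'}$ share a point, and that the supports of $\hat\psi_A$ and $\hat\psi_{A'}$ share a vector. Frequencies and normals transform in the same way under affine maps. By (2.4), the hyperplane through that point with that normal is at distance less than $t_A/2$ from $\theta_A$ and less than $t_{A'}/2$ from $\theta_{A'}$. This contradicts $\rho(\theta_A,\theta_{A'})\ge\max\{t_A,t_{A'}\}$.

Hence either the boxes are disjoint or $\psi_A\perp\psi_{A'}$. The Gram matrix of the functions $\psi_A\mathbf 1_{S_A}$ thus has off-diagonal entries of modulus at most $2/M$, and norm at most $3$. It follows that
$$\sum_A\Big|\int_{S_A}\psi_A\,\partial^\alpha v\Big|^2\le3\|\partial^\alpha v\|_{L^2(\Omega)}^2,\qquad|\alpha|=m.$$
Each $\partial_n^mv$ is a combination of the $\partial^\alpha v$ with bounded coefficients. Squaring and summing (2.9) completes the proof. ∎

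#### 2.2.3. Removal of Neurons

It remains to choose the groups and to keep their errors from accumulating. For the latter we use the familiar device of deleting or doubling terms according to a choice of signs [10, 12].

**Theorem 2.10.** *Under (A), there are $C$ and $\gamma=\gamma(d,k)$ such that, for all $M\ge2$, $1\le h\le M$ and $v\in V_M$,*
$$E_{M-h}(v)^2\le C\,\frac hM\,(\log M)^\gamma\,|||v|||^2.$$

*Proof.* We may assume $h\le M/(3K)$, since otherwise $E_{M-h}(v)\le|||v|||$ suffices. Both sides are continuous in $v$. By perturbing biases, we may therefore take $v=\sum_{j=1}^Mg_j$ with $g_j\in V_1\cap G_{\theta_j}$ and distinct $\theta_j\in\Theta$. A neuron that is a polynomial on $\Omega$ is assigned an arbitrary hyperplane.

*Step 1: clusters.* A *cluster* is a connected component of the graph joining $j$ to $l$ when $\rho(\theta_j,\theta_l)\le t$, for some $t\ge0$. Any two clusters are nested or disjoint. If a cluster $B$ first appears at $t>0$, its *children* are the components into which it splits when the edges of length $t$ are removed. Each child $A$ is a cluster with $t_A=t$.

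Call a cluster *small* if it has fewer than $K$ elements. If $A$ is a child of a small cluster $B$, then $\rho(\theta_A,\theta_B)\le Kt_A$. Hence $\Delta_B\le\sum_A\Delta_A^*$, the sum being over the children of $B$. For a singleton, $\Delta_B=0$.

Let $W_n$ be the sum of $(\Delta_A^*)^2$ over clusters of size $n<K$. These are disjoint, so Proposition 2.9 gives
$$W_n\le C(\log M)^{4k+2d}\Big(\|v\|^2+K\sum_{n'<n}W_{n'}\Big).$$
By induction, with $\gamma=(4k+2d)K$,
$$\sum_{A\text{ small}}(\Delta_A^*)^2\le C(\log M)^\gamma\|v\|^2.\tag{2.10}$$

*Step 2: batches.* The maximal small clusters partition the indices. Each such $A$ is a child of a cluster with at least $K$ elements, connected by edges of length at most $t_A$. There are therefore at least $K$ indices $l$ with $\rho(\theta_l,\theta_A)\le Kt_A$, which we call the neighbors of $A$.

We collect the maximal small clusters into batches. As long as the unused clusters contain at least $M/2$ indices, double counting gives an index $l$ that is a common neighbor of unused clusters of total size at least $K/2$. From these, form a batch $\mathcal B$ of total size between $K/2$ and $3K/2$. This produces at least $M/(3K)$ disjoint batches.

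Move every cluster of a batch to its common hyperplane $\theta_l$. The sum of the neurons in the batch then takes the form
$$v_{\mathcal B}=g_{\mathcal B}+R_{\mathcal B},\qquad g_{\mathcal B}\in G_{\theta_l}\subset V_D,\qquad\|R_{\mathcal B}\|^2\le2K\sum_{A\in\mathcal B}(\Delta_A^*)^2.$$

*Step 3: signs.* Keep the $h$ batches with smallest $\|R_{\mathcal B}\|$. Averaging over signs and using (2.10), we find $\chi_{\mathcal B}=\pm1$ with
$$\Big\|\sum\chi_{\mathcal B}R_{\mathcal B}\Big\|^2\le\sum\|R_{\mathcal B}\|^2\le C\frac hM(\log M)^\gamma\|v\|^2.$$
Reversing all signs if necessary, we may assume that at least half are negative. In $v'=v+\sum\chi_{\mathcal B}R_{\mathcal B}$, the term $v_{\mathcal B}$ is replaced by $g_{\mathcal B}$ if $\chi_{\mathcal B}=-1$, and by $2v_{\mathcal B}-g_{\mathcal B}$ otherwise. Each batch adds at most $D$ neurons, and each negative batch removes at least $K/2$. The width of $v'$ is thus at most $M+hD-hK/4=M-h$. ∎

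### 2.3. Width Doubling

With doubling, the new network has only $n_1$ neurons left after cancelling its predecessors exactly. Theorem 2.10 frees almost a fixed fraction of its width, at the cost of a small multiple of the current error.

**Theorem 2.11.** *Assume (A) and $n_i=2^{i-1}n_1$. Let $\kappa\ge1$, $0<\delta<1$, and*
$$h_i=\big\lfloor c\,(\delta/\kappa)^2\,n_i\,(\log2n_i)^{-\gamma}\big\rfloor,$$
*where $c>0$ depends only on the data in (A). For every $u\in X$, every $\kappa$-run satisfies*
$$\varepsilon_i\le\delta\,\varepsilon_{i-1}+2\kappa E_{h_i}(u),\tag{2.11}$$
$$\eta_i\le\varepsilon_{i-1}\le\frac{\eta_i+2\kappa E_{h_i}(u)}{1-\delta}.\tag{2.12}$$
*In particular, for every $s>0$,*
$$E_n(u)=O(n^{-s})\quad\Longrightarrow\quad\varepsilon_i=O\big(N_i^{-s}(\log N_i)^{\gamma s}\big).$$

*Proof.* Take $c$ small enough that $h_i\le n_i$, and suppose first that $h_i\ge1$. For $w\in V_{h_i}$, we have $v=w-u_{i-1}\in V_{n_i+h_i}$ because $N_{i-1}<n_i$. For small $c$, Theorem 2.10 gives $E_{n_i}(v)\le(\delta/\kappa)|||v|||$. Since $e_{i-1}=v+(u-w)$,
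$$E_{n_i}(e_{i-1})\le(\delta/\kappa)\big(\varepsilon_{i-1}+|||u-w|||\big)+|||u-w|||.$$
Taking the infimum over $w$ and using (2.2), we obtain
$$\operatorname{dist}(e_{i-1},\mathbb R\varphi_i)\le\delta\varepsilon_{i-1}+2\kappa E_{h_i}(u).$$
This also holds for $h_i=0$, since $\varepsilon_{i-1}\le E_0(u)$. It implies (2.11) and, with (2.1), also (2.12).

For the last claim choose $\delta=2^{-s-1}$. Then (2.11) gives $2^{si}\varepsilon_i\le\frac12\,2^{s(i-1)}\varepsilon_{i-1}+Ci^{\gamma s}$, whence $2^{si}\varepsilon_i=O(i^{\gamma s})$. ∎

The bound (2.12) does not need the hypothesis of [1] that each network is wide enough to resolve the current error. The estimator can substantially understate the error only when that error is already at most a constant times the best achievable with $h_i$ neurons.

### 2.4. Slower Growth of the Widths

Could a smaller ratio also work for rectified networks? In the next example each correction slightly misplaces its knots, and the errors build a Cantor set faster than later networks can remove it.

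**Proposition 2.12.** *Let $\Omega=(0,1)^d$, $k=m$, $n_1\ge2$, $1<r<2$ and $\kappa>1$. There exist a bilinear form satisfying (A), a finite network $u$, a number $s<\infty$ and a $\kappa$-run with $\varepsilon_i\asymp N_i^{-s}$.*

*Proof.* Take
$$a(v,w)=\sum_{|\alpha|=m}\int_\Omega\partial^\alpha v\,\partial^\alpha w+\int_{\Omega\cap\{x_1<1/2\}}vw.$$
For $U\subset(1/2,1)$, let $f_U(x)$ be the $m$-fold primitive of $\mathbf 1_U(x_1)$ that vanishes for $x_1<1/2$. Then $a(f_U,f_{U'})=|U\cap U'|$, and $f_U$ is a network of width $2p$ if $U$ is a union of $p$ intervals.

Put $P_i=P_0+\sum_{l\le i}\lfloor n_l/2\rfloor$ and fix $\vartheta\in(r/2,1)$. The ratios $P_i/P_{i-1}$ tend to $r$ as $i\to\infty$, and each decreases to $1$ as $P_0\to\infty$. We may thus choose $P_0$ so that $P_i\le2\vartheta P_{i-1}$ for all $i$.

Let $\beta>2$ and $\lambda=2^{\beta-1}-1$. We construct intervals $I_\nu$, $\nu\ge P_0$, of length $c\nu^{-\beta}$. Let $\tilde I_\nu$ denote $I_\nu$ with a flank of length $\lambda|I_\nu|$ added on each side. For $P_0\le\nu<2P_0$, place the $\tilde I_\nu$ disjointly in $(1/2,1)$. Thereafter, let $I_{2\nu}$ and $I_{2\nu+1}$ be the left and right end pieces of $I_\nu$. Since $(1+\lambda)|I_{2\nu}|=|I_\nu|/2$, their enlargements lie in $\tilde I_\nu$ and do not overlap. By induction, for every $P\ge P_0$ the $\tilde I_\nu$ with $P\le\nu<2P$ do not overlap.

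Set
$$U_i=\bigcup_{P_i\le\nu<2P_i}I_\nu,\qquad u=f_{U_0},\qquad\varphi_i=f_{U_{i-1}\setminus U_i}.$$
The set $U_{i-1}\setminus U_i$ consists of the middle parts of the $I_\nu$ with $P_{i-1}\le\nu<P_i$, so $\varphi_i\in V_{n_i}$. The decomposition $u=\varphi_1+\dots+\varphi_i+f_{U_i}$ is orthogonal. Hence $e_i=f_{U_i}$ and
$$\varepsilon_i^2=\operatorname{dist}(e_{i-1},\mathbb R\varphi_i)^2=|U_i|\asymp N_i^{1-\beta}.$$

To verify (2.2), let $w$ be a network of width $n_i$ and write $P=P_{i-1}$. On almost every line parallel to the $x_1$-axis, $\partial_1^mw$ is a step function with at most $n_i$ jumps. At most $P_i-P$ of the $\tilde I_\nu$, $P\le\nu<2P$, contain two jumps in their interior. In each of the others, a constant piece that meets $I_\nu$ in a set of length $l$ also covers a whole flank. Its squared error against $\mathbf 1_{I_\nu}$ is at least
$$\frac{l\,\lambda|I_\nu|}{l+\lambda|I_\nu|}\ge(1-2^{1-\beta})\,l.$$
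Since the lengths $|I_\nu|$ decrease,
$$E_{n_i}(e_{i-1})^2\ge(1-2^{1-\beta})\,Z,\qquad Z:=\sum_{P_i\le\nu<2P}|I_\nu|\ge c(2P)^{1-\beta}\,\frac{\vartheta^{1-\beta}-1}{\beta-1}.$$
On the other hand, $|U_i|\le Z+c(2P)^{1-\beta}$. Thus
$$\frac{|U_i|}{E_{n_i}(e_{i-1})^2}\le\frac1{1-2^{1-\beta}}\Big(1+\frac{\beta-1}{\vartheta^{1-\beta}-1}\Big),$$
which is at most $\kappa^2$ for sufficiently large $\beta$. ∎

*Remark 2.13.* The same count, applied to $M/2$ equal intervals with disjoint flanks and $\lambda=1$, gives $E_{M-h}(v)^2\ge\frac h{2M}|||v|||^2$. The factor $h/M$ in Theorem 2.10 therefore cannot be improved in general.

## 3. Applications

Assumption (A) holds for the function fitting, string, membrane, line source and beam problems of [1], when these are solved with ReLU$^k$ networks. The constants depend on the boundary penalty parameters.

### 3.1. Second Order Problems

Let $\Omega$ be the unit ball and $0\le m\le k$. Siegel [12] shows that every function in the ReLU$^k$ variation space is approximated in $W^{m,\infty}(\Omega)$ by networks of width $n$ with error $O(n^{-s})$, where
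$$s=\frac12+\frac{2(k-m)+1}{2d}.$$
By [9], that space contains $H^{(d+2k+1)/2}(\Omega)$. These orders all exceed the barrier $1/2$ of Section 2.1, and Theorem 2.11 shows that doubling attains them up to logarithms. For the membrane, where $d=2$, $m=1$ and $u$ is smooth, the energy error is $O(N_i^{-(2k+1)/4})$ up to logarithms.

### 3.2. Fourth Order Problems

For the beam with an applied couple, $u^{(4)}=\delta'_{1/2}$, so $u\in H^2(0,1)$ is a piecewise cubic with one knot. Take $k=3$. Since $u^{(4)}$ is not a measure, $u$ lies outside the variation space, and the rates of [13] do not apply. However, $E_D(u)=0$ by Proposition 2.4. Theorem 2.11 therefore shows that doubling converges faster than every power of $N_i^{-1}$, from any initial width.

## 4. Conclusions

We have shown that two is the critical growth ratio for Galerkin neural networks. Above it, every algebraic rate of best approximation is inherited for any activation. At the ratio two, a general dictionary saturates at order $1/2$, while ReLU$^k$ networks on convex domains inherit every rate up to logarithms. Below it, even these networks can saturate under slightly inexact training.

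All the results assume exact integration and the near-optimal training condition (2.2), and they do not address the cost of meeting that condition. The exponent $\gamma$ has not been optimized, and we do not know whether the logarithm is needed. For tanh networks, and on nonconvex domains, our guarantee for doubling stops at $s^*$, so a ratio slightly above two is the provably safe choice. Whether rectified networks can saturate for $r<2$ under exact training remains open.
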